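# Gradient Descent on Linear Convolutional Networks Converges to Local Margin Maximizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a full width linear convolutional network of depth $L$ is known to approach a first order stationary point of the $\ell_{2/L}$ margin problem in the frequency domain. We prove that for almost all datasets and initializations the limit is a strict local minimizer, and that every local minimizer is reached from an open set of initializations. The limit therefore uses at most one conjugate pair of frequencies per support vector. For small step sizes, no convergence assumption is needed. The main tool is a saddle avoidance theorem for diverging iterates, valid for every homogeneous polynomial parameterization. It also gives global margin maximization for depth two networks with any filter width and at least two channels.

## 1 Introduction

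When many classifiers fit the training data, the optimization algorithm decides which one is learned. For linear models on separable data, gradient descent selects the $\ell_2$ maximum margin direction [17]. Gunasekar, Lee, Soudry and Srebro [8] showed that a convolutional parameterization of the same models changes this choice. Assuming convergence of the loss, the parameter direction, the gradient direction and the Fourier phases, they proved that a network of depth $L$ selects a first order stationary point of the problem of minimizing $\|\hat\beta\|_{2/L}$ under margin constraints. They proved a corresponding statement in parameter space for all homogeneous polynomial models. They also suggested that the limit might be a higher order stationary point, or even a local minimum.

Later work weakened the assumptions and enlarged the class of models. Lyu and Li [15] proved that, once the loss is small, the limit directions of homogeneous networks satisfy the KKT conditions. Convergence in direction was established by Ji and Telgarsky [10] for gradient flow and by Cai et al. [1] for gradient descent. Yun, Krishnan and Mobahi [20] treated gradient flow on linear tensor networks, and Gronich and Vardi [7] treated other optimizers. For convolutional networks of depth $L\ge3$, all of these results give only first order conditions. Global optimality is known in other settings, such as fully connected linear networks [8, 10] and, under convergence assumptions, infinitely wide two layer networks [2]. Vardi, Shamir and Srebro [19] constructed linear networks whose KKT limits are not local optima. Their linear examples use specific initializations, and they asked what happens under random initialization.

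The distinction matters because first order stationarity does not imply sparsity. For $L\ge3$ and a single generic training point, every nonempty symmetric set of frequencies supports a stationary point, including the set of all frequencies.

In this paper we determine which stationary points are selected. For almost all datasets we show the following.

- For every homogeneous polynomial model, the limit is almost surely second order stationary. In this generality it need not be a local minimum.
- For full width convolutional networks of any depth, the limits that occur with positive probability are exactly the local minimizers, and these are sparse.
- For depth two networks with any filter width, two channels make the limit globally optimal, while one channel may not.

Classical saddle avoidance theorems [13] concern fixed points of the gradient map, and do not apply here. The iterates go to infinity, the limiting margin is not differentiable, and the weights of the training examples change on a much faster time scale than the direction of the parameters. Our main technical contribution is a family of invariant cones adapted to these two scales.

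**Notation.** Norms without a subscript are Euclidean. For $z\in\mathbb R^D$, the unitary Fourier transform is $\hat z[d]=D^{-1/2}\sum_{r=0}^{D-1}z[r]e^{-2\pi i rd/D}$. Shorter vectors are padded with zeros. We write $\odot$ for the entrywise product, $^*$ for complex conjugation, and $\|\cdot\|_0$ for the number of nonzero entries. A *conjugate pair* is a set $\{d,-d\}$ modulo $D$, and may have one element. "Almost all" refers to Lebesgue measure.

## 2 Multi-layer Linear Networks

A network is described by a homogeneous polynomial map $\mathcal P:\mathbb R^P\to\mathbb R^D$ of degree $\nu\ge2$, which sends parameters $w$ to a linear predictor $\beta=\mathcal P(w)$.

**Full width convolutional networks.** The parameters are $w_1,\dots,w_L\in\mathbb R^D$, representing $L-1$ circular convolutions followed by a linear output layer. By [8, Lemma 3],
$$\hat\beta=\hat w_1\odot\cdots\odot\hat w_L .$$

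**Bounded width convolutional networks.** A depth two network with $C$ channels and filter width $K\le D$ has filters $\phi_c\in\mathbb R^K$ and output weights $\psi_c\in\mathbb R^D$. Its predictor is given by
$$\hat\beta=\sum_{c=1}^C\hat\phi_c\odot\hat\psi_c .$$
Jagadeesan, Razenshteyn and Gunasekar [9] proved that $\mathcal R_K(\beta)=\min\{\|w\|^2:\mathcal P(w)=\beta\}$ is a norm on $\mathbb R^D$ and does not depend on $C\ge 1$.

**Separable classification.** We absorb the labels into the inputs $x_1,\dots,x_N\in\mathbb R^D$ and put
$$f_n(w)=\langle x_n,\mathcal P(w)\rangle,\qquad m(w)=\min_n f_n(w),\qquad \mathcal L(w)=\sum_n e^{-f_n(w)} .$$
Gradient descent is the iteration
$$w^{(t+1)}=w^{(t)}-\eta_t\nabla\mathcal L(w^{(t)}),\qquad \beta^{(t)}=\mathcal P(w^{(t)}).$$
A *schedule* is a bounded sequence $\eta_t>0$ with $\sum_t\eta_t=\infty$, chosen independently of the initialization. Constant step sizes are included.

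We call a run *successful* if
$$\mathcal L(w^{(t)})\to0\qquad\text{and}\qquad\limsup_t\, m\big(w^{(t)}/\|w^{(t)}\|\big)>0 .$$
The assumptions of [8] imply success. Success does not presuppose convergence of any direction or phase.

## 3 Main Results

For full width networks the relevant problem is
$$\min_\beta\ \|\hat\beta\|_{2/L}\quad\text{s.t.}\quad \langle x_n,\beta\rangle\ge1\ \text{ for all } n. \tag{1}$$
Let $\Omega$ be the set of parameters for which, at each frequency $d$, the numbers $|\hat w_1[d]|,\dots,|\hat w_L[d]|$ are distinct. This set is open and has full measure.

**Theorem 1 (Full width networks of any depth).** *Let $L\ge2$. For almost all linearly separable datasets the following hold.*

*(a) For every compact $\mathcal K\subset\Omega$ there is $\bar\eta>0$ such that every run started in $\mathcal K$ with a schedule bounded by $\bar\eta$ is successful.*

*(b) For every schedule and almost all initializations, if the run is successful then $\beta^{(t)}$ converges in direction to a strict local minimizer of (1).*

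*(c) For every schedule, each local minimizer of (1) is the limit direction of successful runs from a nonempty open set of initializations.*

*(d) Problem (1) has finitely many local minimizers, and exactly one if $L=2$. A local minimizer $\beta$ with $s$ support vectors is supported on at most $s$ conjugate pairs, and*
$$s\le\|\hat\beta\|_0\le 2s\le 2N .$$

Parts (a) and (b) give a guarantee with no assumption on the trajectory. Draw $w^{(0)}$ from any density and fix $\delta>0$. For every sufficiently small constant step size, with probability at least $1-\delta$, the loss tends to zero and the predictor converges in direction to a strict local minimizer of (1).

For an illustration, let $L\ge3$ and $N=1$. The stationary points of (1) have the phases of $\hat x_1$, with $|\hat\beta[d]|\propto|\hat x_1[d]|^{-L/(L-2)}$ on an arbitrary nonempty union of conjugate pairs and zero elsewhere. There are $2^{\lfloor D/2\rfloor+1}-1$ of them. The local minimizers are the $\lfloor D/2\rfloor+1$ points supported on a single pair. By (c) each of these is reached, so "local" cannot be replaced by "global".

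At depth two we obtain global optimality for every filter width.

**Theorem 2 (Depth two networks of any filter width).**

*(a) Let $1\le K\le D$ and $C\ge2$. For almost all linearly separable datasets, the problem*
$$\min_\beta\ \mathcal R_K(\beta)\quad\text{s.t.}\quad\langle x_n,\beta\rangle\ge1\ \text{ for all }n \tag{2}$$
*has a unique solution. For every schedule and almost all initializations, if the run is successful, then $w^{(t)}/\|w^{(t)}\|$ converges to a global maximizer of $m$ on the unit sphere, and $\beta^{(t)}$ converges in direction to the solution of (2).*

*(b) Let $C=1$, $K=3$ and $D=4$. There is a nonempty open set of datasets on which, for every schedule, a nonempty open set of initializations gives successful runs with suboptimal limiting margin.*

The authors of [9] hypothesized that the bias of gradient descent does not depend on the number of channels. For inputs with one channel, Theorem 2 proves this for successful runs with $C\ge2$.

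Theorems 1 and 2 are proved in Appendices B and C.

## 4 Second Order Stationarity in the Parameter Space

Both theorems rest on a result about the problem
$$\min_w\ \tfrac12\|w\|^2\quad\text{s.t.}\quad f_n(w)\ge1\ \text{ for all }n. \tag{3}$$

**Definition.** A feasible $w$ with active set $S=\{n:f_n(w)=1\}$ is a *KKT point* if $w=\sum_{n\in S}\alpha_n\nabla f_n(w)$ for some $\alpha_n\ge0$. Put
$$T=\{\xi:\langle\nabla f_n(w),\xi\rangle=0\text{ for all }n\in S\},\qquad Q=I-\sum_{n\in S}\alpha_n\nabla^2f_n(w).$$
The point is *second order stationary* if $\langle\xi,Q\xi\rangle\ge0$ for all $\xi\in T$.

**Theorem 3 (Homogeneous polynomial parameterizations).** *For every homogeneous polynomial map $\mathcal P$ of degree $\nu\ge2$, almost all datasets, every schedule, and almost all initializations, the following holds. If the run is successful, then $w^{(t)}$ converges in direction to a second order stationary point of (3).*

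The proof, in Appendix A, compares two runs that stay near the same saddle direction. Suppose they differ mainly along the most unstable direction and have nearly equal outputs on the support vectors. The fast dynamics keeps the outputs nearly equal, while the slow dynamics separates the runs faster than their norms grow. Hence the two runs cannot both stay near the saddle. This forces the set of runs that do stay to have measure zero.

For general $\mathcal P$, the conclusion cannot be improved to local minimality.

**Proposition 4.** *Let $D=1$ and $\mathcal P(w_1,w_2)=(w_1^2+w_2^2)^2+w_1w_2^3$. For every dataset with all $x_n>0$ and every schedule, a nonempty open set of initializations gives successful runs whose limit is not a local minimizer of (3).*

The exceptional datasets in Theorem 3 are those excluded by the next lemma. Properties like (i) and (ii) are familiar in generic semialgebraic optimization [3]. Property (iii) will replace nondegeneracy of the Hessian, which fails because networks have symmetries.

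**Lemma 5.** *Fix $\mathcal P$. Almost all datasets are* regular*, meaning that:*

*(i) at every KKT point, the gradients $\nabla f_n(w)$, $n\in S$, are linearly independent, and $\alpha_n>0$ for all $n\in S$;*

*(ii) the KKT points give only finitely many predictors $\mathcal P(w)$;*

*(iii) at every second order stationary point, if $\xi\in T$ and $\langle\xi,Q\xi\rangle=0$, then $Q\xi=0$ and $\mathcal P'(w)\xi=0$.*

## 5 Optimality in the Predictor Space

Stationarity in parameter space need not say much about the predictor. For convolutional networks, second order stationarity turns out to be enough.

**Lemma 6.** *Consider a full width network of depth $L\ge2$ and a regular dataset. A predictor is a local minimizer of (1) if and only if it equals $\mathcal P(w)$ for a second order stationary point $w$ of (3). Every local minimizer is strict. For $L=2$ it is the unique global minimizer.*

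**Lemma 7.** *Consider a depth two network with any filter width, $C\ge2$ channels, and a regular dataset. Every second order stationary point of (3) is a global minimizer.*

To prove Lemma 7, we split filters into symmetric and antisymmetric parts. This reduces the claim to a statement about sums of two squares of univariate polynomials, for which we adapt an argument of Legat, Yuan and Parrilo [14].

## 6 Discussion

For almost all datasets, these results answer the question of higher order stationarity raised in [8]. Second order stationarity holds almost surely. Local minimality fails for some homogeneous models, but holds for full width convolutional networks, where it turns the bias towards frequency sparsity into a bound on the number of frequencies.

Several limitations remain. We treat only the exponential loss and give no convergence rates. The step size bound in Theorem 1(a) is not explicit. Success is proved for full width networks, but is a hypothesis in Theorems 2(a) and 3. By Corollary 9, it holds whenever the loss falls below $1/e$ and the subsequent steps are small enough. Finally, we do not know whether local minimality extends to deep networks with narrow filters.

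---

# Appendix

Appendix A proves the results of Section 4. Appendix B treats full width networks, and Appendix C treats bounded width networks. Appendix D states the two results from tame geometry that we use. Below, $c$ denotes a positive constant whose value may change from line to line.

## A Homogeneous Polynomial Parameterizations: Proof of Theorem 3

### A.1 Regular datasets: proof of Lemma 5

Fix a nonempty index set $S$ and write $X=(x_n)_{n\in S}$. Consider the algebraic set of tuples $(X,v,w,\alpha)$, with $\alpha\in\mathbb R^S$, that satisfy
$$v=\tfrac12\|w\|^2,\qquad w=\sum_{n\in S}\alpha_n\nabla f_n(w),\qquad f_n(w)=1\quad(n\in S).$$
On this set $\beta=\mathcal P(w)\neq0$, and Euler's identity gives $\sum_n\alpha_n=2v/\nu>0$.

Take a $C^1$ cell decomposition of this set, with the variables in the order listed (Theorem 13). Discard those $X$ that lie in a non-open cell of $X$-space. They form a null set.

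Let $\mathcal C$ be a cell lying over an open cell, and let $J$ be the matrix with rows $\nabla f_n(w)^\top$, $n\in S$. Differentiating the equations shows that every tangent vector $(\dot X,\dot v,\dot w,\dot\alpha)$ of $\mathcal C$ satisfies
$$(J\dot w)_n=-\langle\dot x_n,\beta\rangle,\qquad \dot v=-\sum_n\alpha_n\langle\dot x_n,\beta\rangle,\qquad Q\dot w=J^\top\dot\alpha+\mathcal P'(w)^\top\sum_n\alpha_n\dot x_n. \tag{4}$$
At each point of $\mathcal C$, every value of $\dot X$ occurs.

**Independence.** Since $\beta\ne0$, the first equation in (4) shows that $J$ is onto.

**Finiteness.** The projection of $\mathcal C$ to $(X,v)$-space is a graph or a band. It is not a band, because $\dot X=0$ forces $\dot v=0$. So $v$ is a $C^1$ function of $X$ on $\mathcal C$, and (4) gives
$$\sum_n\nabla_{x_n}v=-\frac{2v}{\nu}\,\beta .$$
Thus $X$ determines $\beta$ on each of the finitely many cells.

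**Positivity.** For each retained $X$ and each $n\notin S$, almost every $x_n$ satisfies $\langle x_n,\beta\rangle\ne1$ for all of these finitely many $\beta$. The exceptional datasets form a semialgebraic set, which is null by Fubini's theorem. Discard it, and repeat the construction for every $S$.

Given a KKT point, apply the above with $S$ equal to the support of its multiplier. No index outside this support is active. This proves (i) and (ii).

**Null directions.** Let $\xi$ be as in (iii). Since $Q$ is positive semidefinite on $T=\ker J$, the vector $Q\xi$ is orthogonal to $T$. So $Q\xi=J^\top b$ for some $b$. Pair the last equation in (4) with $\xi$ and use the first equation to get
$$-\sum_n b_n\langle\dot x_n,\beta\rangle=\sum_n\alpha_n\langle\dot x_n,\mathcal P'(w)\xi\rangle\qquad\text{for all }\dot X .$$
Hence $b_n\beta=-\alpha_n\mathcal P'(w)\xi$ for each $n$. Pairing with $x_n$ gives $b_n=-\alpha_n(J\xi)_n=0$. Therefore $Q\xi=0$ and $\mathcal P'(w)\xi=0$. ∎

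### A.2 Convergence of the direction and of the multipliers

Monotonicity of a smoothed margin is due to [15], and the use of Kurdyka's inequality to [10]; see [1] for discrete time. The view of the example weights as mirror descent iterates comes from [11]. We include proofs of the versions that we need.

For an iterate $w\ne0$ and step size $\eta$, define
$$\rho=\|w\|,\qquad u=w/\rho,\qquad\varepsilon=\rho^{-\nu},\qquad p_n=e^{-f_n(w)}/\mathcal L(w),$$
$$g=\sum_np_n\nabla f_n(u),\qquad g_\perp=g-\langle g,u\rangle u,\qquad h=\eta\mathcal L(w)\rho^{\nu-2},\qquad\tau=h\rho^\nu .$$
A superscript $+$ refers to the next iterate, so that $w^+=\rho(u+hg)$. Put
$$\Phi(u,\varepsilon)=-\varepsilon\log\sum_ne^{-f_n(u)/\varepsilon},\qquad V(w)=\Phi(u,\varepsilon)-\varepsilon=\frac{-\log\mathcal L(w)-1}{\rho^\nu}.$$
Then $\nabla_u\Phi=g$ and $\partial_\varepsilon\Phi=\sum_np_n\log p_n\in[-\log N,0]$. Also,
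$$m(u)-(1+\log N)\varepsilon\le V(w)\le m(u)-\varepsilon. \tag{5}$$

**Lemma 8.** *There is $c_0>0$, depending only on $\mathcal P$ and the data, such that $V(w)\ge\gamma>0$ and $\tau\le c_0$ imply*
$$\rho^+\ge(1+\nu\gamma h)\rho,\qquad\|u^+-u\|\le h\|g_\perp\|,\qquad V(w^+)> V(w)+\tfrac h4\|g_\perp\|^2 .$$

*Proof.* By (5), $\varepsilon\le m(u)=O(1)$, so $h=\tau\varepsilon=O(c_0)$. Euler's identity gives $\nu\gamma\le\langle g,u\rangle=O(1)$. This proves the first claim.

Let $h'=h/(1+h\langle g,u\rangle)$, which lies in $[h/2,h]$ if $c_0$ is small. The vector $u^+$ is the projection of $u+h'g_\perp$ onto the unit ball. Hence
$$\|u^+-u\|\le h'\|g_\perp\|,\qquad\|u^+-u-h'g_\perp\|\le\tfrac12h'^2\|g_\perp\|^2 .$$
On the unit ball, the Hessian of $\Phi(\cdot,\varepsilon)$ is $O(1/\varepsilon)$. Therefore, for small $c_0$,
$$\Phi(u^+,\varepsilon)-\Phi(u,\varepsilon)\ge h'\|g_\perp\|^2\,(1-O(c_0))\ge\tfrac h4\|g_\perp\|^2 .$$
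Replacing $\varepsilon$ by $\varepsilon^+<\varepsilon$ strictly increases $\Phi-\varepsilon$. ∎

Call $w$ *$\gamma$-stable* if
$$V(w)\ge\gamma>0\qquad\text{and}\qquad\bar\eta\sup_{r\ge\|w\|}r^{2\nu-2}e^{-\gamma r^\nu}\le c_0,$$
where $\bar\eta$ bounds the remaining step sizes.

**Corollary 9.** *Fix a schedule.*

*(i) A run is successful if and only if some iterate is $\gamma$-stable for some $\gamma$. In that case Lemma 8 applies at all later times, $\rho_t\to\infty$, $\tau_t\to0$, and $\sum_th_t=\infty$.*

*(ii) Given $\gamma,\theta>0$, there is $\rho_*$ with the following property. Every run started with $V\ge\gamma$ and $\rho\ge\rho_*$ is successful, and satisfies $m(u_t)\ge\gamma$, $h_t\le\theta$ and $\|u_{t+1}-u_t\|\le\theta$ for all $t$.*

*Proof.* If $V\ge\gamma$, then $\mathcal L\le e^{-\gamma\rho^\nu}$. So stability gives $\tau\le c_0$, and by Lemma 8 stability persists.

If the increasing sequence $\rho_t$ were bounded, we would have $h_t\ge c\eta_t$, and Lemma 8 would force $\rho_t\to\infty$. Thus $\rho_t\to\infty$, which gives success and $\tau_t\to0$. Since $\rho^+\le(1+O(h))\rho$, it also gives $\sum h_t=\infty$.

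Conversely, a successful run has $\rho_t\to\infty$, so by (5) some iterate is stable. Part (ii) follows from Lemma 8 and the bound $h\le\bar\eta\rho^{\nu-2}e^{-\gamma\rho^\nu}$. ∎

**Lemma 10.** *On a regular dataset, every successful run has limits $u_t\to\bar u$ and $p_t\to\bar p$. Moreover $\bar\gamma=m(\bar u)>0$, the point $w^\infty=\bar\gamma^{-1/\nu}\bar u$ is a KKT point with multiplier proportional to $\bar p$, and*
$$\sum_n\bar p_n\nabla f_n(\bar u)=\lambda\bar u,\qquad\text{where }\lambda=\nu\bar\gamma. \tag{6}$$

*Proof.* **The direction.** Eventually $V(w^{(t)})$ increases strictly to a finite limit $V^*>0$. Apply Theorem 14 to
$$F(v,s)=V^*-\Phi(v/\|v\|,s^2)+s^2$$
on the set where $\frac12<\|v\|<2$, $0<s<1$ and $F>0$. Let $\chi$ be the resulting function.

Put $s_t=\sqrt{\varepsilon_t}$. Then $F_t:=F(u_t,s_t)$ decreases to zero, and $\|\nabla F(u_t,s_t)\|\le\|g_{\perp,t}\|+O(s_t)$. For large $t$ there are two cases.

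If $\|g_{\perp,t}\|\ge s_t$, then $\chi(F_t)\|g_{\perp,t}\|\ge c$, and Lemma 8 gives
$$c\,h_t\|g_{\perp,t}\|\le4\chi(F_t)(F_t-F_{t+1})\le4\int_{F_{t+1}}^{F_t}\chi .$$
Otherwise $h_t\|g_{\perp,t}\|\le h_ts_t=O(s_t-s_{t+1})$, by the first claim of Lemma 8.

Both bounds are summable, so $\sum_th_t\|g_{\perp,t}\|<\infty$. Hence $u_t$ converges to some $\bar u$, and $m(\bar u)=V^*$ by (5).

Let $S=\{n:f_n(\bar u)=\bar\gamma\}$. For $n\notin S$ we have $p_{t,n}\to0$. Since $\sum h_t=\infty$, there is a subsequence along which $g_{\perp,t}\to0$ and $p_t$ converges to some $\bar p$. This gives (6) and the KKT conditions.

**The weights.** Write $f=(f_n)_{n\le N}$, and let $G$ be the Gram matrix of all the vectors $\nabla f_n(\bar u)$. Then
$$\Delta_t:=f(w^{(t+1)})-f(w^{(t)})=\tau_t\,(Gp_t+o(1)).$$
The relative entropy $I_t=\sum_n\bar p_n\log(\bar p_n/p_{t,n})$ satisfies
$$I_{t+1}-I_t=\langle\bar p,\Delta_t\rangle+\log\sum_np_{t,n}e^{-\Delta_{t,n}}=\tau_t\big(\langle\bar p-p_t,Gp_t\rangle+o(1)\big).$$
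By (6), $G\bar p=\lambda\nu f(\bar u)$. Since $\bar p$ is supported on $S$, it follows that $\langle\bar p-p_t,G\bar p\rangle\le0$. The block of $G$ indexed by $S$ is positive definite by regularity, and $p_t$ tends to zero outside $S$. Therefore
$$I_{t+1}-I_t\le-\tau_t\big(c\|p_t-\bar p\|^2-o(1)\big).$$

Fix $\delta>0$. Relative entropy is continuous at $\bar p$, so for large $t$ the inequality $I_t\ge\delta$ implies $I_{t+1}\le I_t-c_\delta\tau_t$ with $c_\delta>0$. Also $\sum\tau_t=\infty$ and $I_{t+1}-I_t\to0$. Hence $\limsup I_t\le\delta$. So $I_t\to0$, and $p_t\to\bar p$ by Pinsker's inequality. ∎

### A.3 Saddle directions attract a null set

Fix a regular dataset and a schedule. Consider a KKT point that is not second order stationary. Let $\bar u$ be its direction and $\bar p$ its multiplier, normalized to sum to one. We call $(\bar u,\bar p)$ a *saddle pair*. It satisfies (6).

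Let $J$ have rows $\nabla f_n(\bar u)^\top$ for $n\in S$, and put
$$T=\ker J,\qquad\Lambda=\operatorname{diag}(\bar p_n)_{n\in S},\qquad H=\sum_n\bar p_n\nabla^2f_n(\bar u).$$
By homogeneity, $Q=I-H/\lambda$. So the compression of $H$ to $T$ has top eigenvalue $\mu>\lambda$. Write $T=E\oplus E'$, where $E$ is the top eigenspace and $E'$ is its orthogonal complement in $T$. Choose $\mu'\in(\lambda,\mu)$ above all eigenvalues on $E'$. Note that $\bar u\perp T$ by (6).

For $\kappa>0$ and an integer $t_0\ge0$, let $A(\kappa,t_0)$ be the Borel set of points from which the iteration, started at time $t_0$, satisfies $\rho_t\to\infty$ and
$$\rho_t\ge1/\kappa,\qquad\|u_t-\bar u\|\le\kappa,\qquad\|p_t-\bar p\|\le\kappa\qquad\text{for all }t\ge t_0 .$$

**Lemma 11.** *There is $\kappa>0$ such that $A(\kappa,t_0)$ is null for every $t_0$.*

*Proof.* We use invariant cones, as in classical stable manifold theory [16]. The width of our cones in the output coordinates shrinks with the norm of the iterate.

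Take two runs started in $A(\kappa,t_0)$, and let $w,w'$ be their iterates at a common time. Unprimed quantities refer to $w$. Put
$$\delta=w'-w,\qquad a=\Pi_E\delta,\qquad b=\Pi_{E'}\delta,\qquad q=f_S(w')-f_S(w),$$
where $\Pi$ denotes orthogonal projection and $f_S=(f_n)_{n\in S}$. Let $\|q\|_\Lambda^2=q^\top\Lambda q$. This is a norm because $\bar p_n>0$ on $S$. The cone condition is
$$a\ne0,\qquad\|b\|\le\|a\|,\qquad\rho\|q\|_\Lambda\le M\|a\|. \tag{7}$$
We show that, for a suitable $M$ and small $\kappa$, condition (7) never holds.

In this proof, constants in $O(\cdot)$ do not depend on $M$ or $\kappa$. The symbol $o(1)$ denotes a quantity that tends to zero as $\kappa\to0$ with $M$ fixed, uniformly in the time and in the two runs. We choose $M$ first and $\kappa$ second. For small $\kappa$ we have $\mathcal L(w)\le Ne^{-\bar\gamma\rho^\nu/2}$, so $h\le\tau=o(1)$.

Assume that (7) holds at some time.

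*Step 1: the two points are close.* Since $\bar u\perp E$, we have $\|a\|\le\kappa(\rho+\rho')$. Put $r=\rho'/\rho$. For $n\in S$, condition (7) gives
$$|r^\nu f_n(u')-f_n(u)|=\rho^{-\nu}|q_n|\le o(1)(1+r).$$
Both $f_n(u)$ and $f_n(u')$ equal $\bar\gamma+o(1)$, so $r=1+o(1)$. Consequently
$$\|a\|\le3\kappa\rho,\qquad q=o(1), \tag{8}$$
and every point of the segment $[w,w']$ has the form $\rho(\bar u+o(1))$.

Integrating along this segment gives $\rho^{1-\nu}q=(J+o(1))\delta$. The left side is $o(1)\|a\|$ by (7), and $J$ is injective on $T^\perp$. Hence
$$\|\delta\|\le2\|a\|,\qquad\delta=a+b+o(1)\|a\|. \tag{9}$$

*Step 2: the parameter difference.* We have
$$\delta^+-\delta=\eta\sum_n\Big[e^{-f_n(w')}\nabla f_n(w')-e^{-f_n(w)}\nabla f_n(w)\Big].$$

Choose $c_1>0$ with $f_n(\bar u)\ge\bar\gamma+3c_1$ for all $n\notin S$. For such $n$ we have $f_n\ge(\bar\gamma+2c_1)\rho^\nu$ on $[w,w']$, whereas $\mathcal L(w)\ge e^{-(\bar\gamma+c_1)\rho^\nu}$. By the mean value inequality, the contribution of $n$ is
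$$O\big(h\rho^\nu e^{-c_1\rho^\nu}\|\delta\|\big)=o(1)\,h\|a\| .$$

The contribution of $n\in S$ is exactly
$$h\rho^{2-\nu}p_n\Big[\nabla f_n(w')-\nabla f_n(w)+(e^{-q_n}-1)\nabla f_n(w')\Big].$$
Using homogeneity, $p=\bar p+o(1)$, and (7)–(9), we obtain
$$\delta^+-\delta=h\big(H\delta-\rho J^\top\Lambda q+o(1)\|a\|\big). \tag{10}$$
The middle term is orthogonal to $T$. Projecting (10) onto $E$ and $E'$ and using (9) gives
$$\|a^+\|\ge\big(1+h(\mu-o(1))\big)\|a\|,\qquad\|b^+\|\le\big(1+h(\mu'+o(1))\big)\|a\|.$$
Thus $a^+\neq 0$ and $\|b^+\|\le\|a^+\|$.

By (6), $g=\lambda\bar u+o(1)$, so $\rho^+=\rho\,(1+h(\lambda+o(1)))$. Therefore
$$\frac{\|a^+\|}{\rho^+}\ge\Big(1+\frac{\mu-\lambda}{2}\,h\Big)\frac{\|a\|}{\rho}. \tag{11}$$

*Step 3: the output difference.* Let $\Delta=w^+-w$ and $\Delta'=\Delta+\delta^+-\delta$ be the two updates, and let $Df_S$ be the Jacobian of $f_S$. Then
$$q^+-q=\int_0^1\Big\{Df_S(w'+s\Delta')\,(\delta^+-\delta)+\big[Df_S(w'+s\Delta')-Df_S(w+s\Delta)\big]\Delta\Big\}\,ds .$$
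All arguments of $Df_S$ have the form $\rho(\bar u+o(1))$. By (9) and (10), the two arguments in the bracket differ by at most $3\|a\|$. Since $\|\Delta\|=O(h\rho)$, the second term is $O(h\rho^{\nu-1}\|a\|)$.

The first term is $\rho^{\nu-1}(J+o(1))(\delta^+-\delta)$. Substitute (10), and take $\kappa$ so small that the resulting $o(1)$ terms are at most one. This gives
$$q^+=(I-\tau JJ^\top\Lambda)\,q+O(\tau\|a\|/\rho).$$

The operator $JJ^\top\Lambda$ is self-adjoint and positive definite for the inner product of $\|\cdot\|_\Lambda$. Let $\sigma>0$ be its least eigenvalue. Since $\tau=o(1)$,
$$\rho\|q^+\|_\Lambda\le(1-\sigma\tau)M\|a\|+c_2\tau\|a\|,$$
where $c_2$ does not depend on $M$. Choose $M=c_2/\sigma$. Then, by (11),
$$\|q^+\|_\Lambda\le M\|a\|/\rho\le M\|a^+\|/\rho^+ .$$

*Step 4: contradiction.* Steps 2 and 3 show that (7) holds at all later times. Since $\rho_t\to\infty$, we have $\sum h_t=\infty$. So (11) gives $\|a_t\|/\rho_t\to\infty$, which contradicts (8).

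*Step 5: measure zero.* Consider the map
$$\Psi(w)=(\Pi_Ew,\ \Pi_{E'}w,\ f_S(w))\in E\times E'\times\mathbb R^S .$$
Since $J$ is onto with kernel $T$, for small $\kappa$ this map is a local diffeomorphism at every point of $A=A(\kappa,t_0)$.

If two points of $A$ agreed in the last two components of $\Psi$ but not in the first, they would satisfy (7). So $\Psi(A)$ meets each translate of $E$ in at most one point. Cover $A$ by countably many open sets on which $\Psi$ is a diffeomorphism. Since $\dim E\ge1$, Fubini's theorem shows that $A$ is null in each of them. ∎

**Proof of Theorem 3.** Fix a regular dataset and a schedule. We may assume that a saddle pair exists, since otherwise Lemma 10 already proves the theorem.

The Jacobian determinant of the update $w\mapsto w-\eta_t\nabla\mathcal L(w)$ is real analytic. It tends to $1$ along any ray of positive margin, so its zero set is null. Off that set, the update is a local diffeomorphism. Hence preimages of null sets under finitely many updates are null.

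For each saddle pair take $\kappa$ from Lemma 11, and consider the open neighborhood
$$\{(u,p):\|u-\bar u\|<\kappa,\ \|p-\bar p\|<\kappa\}.$$
Countably many of these neighborhoods cover all saddle pairs.

Suppose that the limit of a successful run is not second order stationary. By Lemma 10, $(u_t,p_t)$ converges to a saddle pair, which lies in one of the chosen neighborhoods. So for some $t_0$, the iterate $w^{(t_0)}$ belongs to the corresponding set $A(\kappa,t_0)$. Thus $w^{(0)}$ lies in a countable union of null sets. ∎

### A.4 Proof of Proposition 4

At $u=(\cos\vartheta,\sin\vartheta)$ we have $\mathcal P(u)=k(\vartheta):=1+\cos\vartheta\sin^3\vartheta\ge\frac12$. For $\vartheta\in(-1,0)$,
$$0<k'(\vartheta)=\sin^2\vartheta\,(3\cos^2\vartheta-\sin^2\vartheta)\le3\vartheta^2 .$$
Start with $\vartheta\in(-1,0)$ and large norm. By (5) and Corollary 9(ii), the run is successful and all $h_t$ are as small as we wish.

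Each step increases $\vartheta$ by a positive amount, which is at most $3h_t\vartheta^2\max_nx_n<|\vartheta|$. So $\vartheta_t$ increases and stays negative. Its limit is $0$, since otherwise the increments would be at least $ch_t$, and $\sum h_t=\infty$.

Finally, $k(\vartheta)>k(0)$ for small $\vartheta>0$. So the limit does not locally maximize the margin on the sphere, and hence does not locally minimize (3). ∎

## B Full Width Networks: Proof of Theorem 1

Put
$$R(\beta)=\frac L2\sum_d|\hat\beta[d]|^{2/L},$$
which is an increasing function of the objective in (1). As in [8, Lemma 7], the inequality of arithmetic and geometric means gives
$$\tfrac12\|w\|^2\ge R(\mathcal P(w)). \tag{12}$$
Equality holds for *balanced* parameters, meaning that $|\hat w_l|=|\hat\beta|^{1/L}$ for all $l$. Every $\beta$ has a balanced preimage, obtained by placing all its phases in the first layer.

### B.1 Proof of Lemma 6

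Let $\beta$ be a local minimizer of (1). By (12), a balanced preimage $w$ is a local minimizer of (3). The Mangasarian–Fromovitz condition holds because $\langle\nabla f_n(w),w\rangle=L>0$ for active $n$. So $w$ is a KKT point. By Lemma 5(i) and the usual second order necessary condition, it is second order stationary.

Conversely, let $w$ be second order stationary. Put $\beta=\mathcal P(w)$ and $z=\sum_n\alpha_nx_n$. The KKT equations read
$$\hat w_l[d]=\hat z[d]\prod_{j\ne l}\hat w_j[d]^* .$$
So $|\hat w_l[d]|^2=\hat z[d]\hat\beta[d]^*$ does not depend on $l$, and $w$ is balanced.

**Case $L=2$.** On the support of $\hat\beta$ we have $|\hat z[d]|=1$. Let $d$ lie outside this support, with $\hat z[d]\ne0$. Define $\xi$ by $\hat\xi_1=\hat z/|\hat z|$ and $\hat\xi_2=1$ on $\{d,-d\}$, and zero elsewhere. Then $\mathcal P'(w)\xi=0$, so $\xi\in T$ and
$$0\le\langle\xi,Q\xi\rangle=\|\xi\|^2\,(1-|\hat z[d]|).$$
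Thus $\|\hat z\|_\infty\le1$. Every feasible $\beta'$ therefore satisfies
$$\|\hat\beta'\|_1\ge\langle z,\beta'\rangle\ge\sum_n\alpha_n=\langle z,\beta\rangle=\|\hat\beta\|_1 .$$
So $\beta$ is a global minimizer. The set of global minimizers is convex. It is finite by the first paragraph and Lemma 5(ii). Hence it is a single point.

**Case $L\ge3$.** Let $Y$ be the space of real vectors whose Fourier support lies in that of $\beta$. For small $y\in Y$, define real parameters $w(y)$ by
$$\widehat{w_l(y)}[d]=\hat w_l[d]\,\big(1+\hat y[d]/\hat\beta[d]\big)^{1/L}$$
on that support, using the principal branch, and by zero elsewhere. This map is smooth, $w(0)=w$, and $w(y)$ is a balanced preimage of $\beta+y$. Its derivative $W$ at zero satisfies $\mathcal P'(w)Wy=y$.

The function $\frac12\|\cdot\|^2-\langle z,\mathcal P(\cdot)\rangle$ has gradient zero and Hessian $Q$ at $w$. Evaluating it at $w(y)$ gives
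$$R(\beta+y)=R(\beta)+\langle z,y\rangle+\tfrac12\langle Wy,QWy\rangle+o(\|y\|^2).$$

If $y\perp x_n$ for all $n\in S$, then $Wy\in T$, so the quadratic term is nonnegative. By Lemma 5(iii), it vanishes for such $y$ only if $y=\mathcal P'(w)Wy=0$. Consequently, on all of $Y$,
$$\tfrac12\langle Wy,QWy\rangle\ge2c\|y\|^2-O\Big(\sum_{n\in S}\langle x_n,y\rangle^2\Big).$$

Now let $\beta'=\beta+y+\zeta$ be feasible and close to $\beta$, with $y\in Y$ and $\zeta\in Y^\perp$. Put $r_n=\langle x_n,y+\zeta\rangle\ge0$ for $n\in S$. We have $R(\beta')=R(\beta+y)+R(\zeta)$ and $R(\zeta)\ge\|\zeta\|^{2/L}$. Therefore
$$R(\beta')-R(\beta)\ge\Big(\sum_{n\in S}\alpha_nr_n-O(\|r\|^2)\Big)+c\|y\|^2+\Big(\|\zeta\|^{2/L}-O(\|\zeta\|)\Big).$$
All $\alpha_n$ with $n\in S$ are positive, and $2/L<1$. So the right side is positive for $\beta'\neq\beta$ sufficiently close to $\beta$. ∎

### B.2 Proof of Theorem 1

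Fix a regular, linearly separable dataset.

**Part (a).** Consider first the gradient flow $\dot w=-\nabla\mathcal L(w)$ started in $\mathcal K$. Since $\int\|\dot w\|^2\le\mathcal L(w(0))$, it exists for all time and is uniformly bounded on finite time intervals.

Put $z=\sum_ne^{-f_n(w)}x_n$. Then
$$\frac{d}{dt}|\hat w_l[d]|^2=2\operatorname{Re}\big(\hat z[d]\hat\beta[d]^*\big)$$
for every $l$. So the differences $|\hat w_l[d]|^2-|\hat w_j[d]|^2$ are conserved, a version of the conservation law in [5].

On $\mathcal K$, these differences have absolute value at least some $\theta>0$ for $l\neq j$. Hence, at every time and every frequency, all but at most one of the numbers $|\hat w_l[d]|^2$ are at least $\theta$. Let $\gamma_2>0$ be the $\ell_2$ margin of the data, so that $\|z\|\ge\gamma_2\mathcal L$. Then
$$-\dot{\mathcal L}=\sum_d|\hat z[d]|^2\sum_l\prod_{j\ne l}|\hat w_j[d]|^2\ge\theta^{L-1}\gamma_2^2\,\mathcal L^2 .$$
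So there is a time $t_1$ after which $\mathcal L\le e^{-3}$ for all starting points in $\mathcal K$.

Euler's method converges to the flow uniformly on $\mathcal K\times[0,t_1+1]$ as the largest step tends to zero. Thus there is $B$ such that, for all small $\bar\eta$, every run from $\mathcal K$ has an iterate with $\mathcal L\le e^{-2}$ and norm at most $B$. At that iterate $V\ge\gamma:=B^{-L}$.

Decrease $\bar\eta$ until $\bar\eta\sup_{r\geq 0}r^{2L-2}e^{-\gamma r^L}\le c_0$. The iterate is then $\gamma$-stable, and Corollary 9(i) gives success.

**Part (b).** Combine Theorem 3 and Lemma 6.

**Part (c).** Let $\beta^\circ$ be a local minimizer. By Lemmas 5(ii) and 6, there is $r>0$ such that, in the closed ball of radius $2r$ around $\beta^\circ$, this point is both the only KKT predictor and the unique feasible minimizer of $R$. By compactness, we can choose $\gamma>0$ such that
$$R(\beta^\circ)<\tfrac12\gamma^{-2/L}<R(\beta)\qquad\text{for all feasible $\beta$ with }r\le\|\beta-\beta^\circ\|\le2r .$$

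For $m(w)>0$, put $\pi(w)=\mathcal P(w)/m(w)$. This predictor is feasible and depends only on $u$. It is a Lipschitz function of $u$ on the part of the sphere where $m\ge\gamma$. On that part, (12) gives $R(\pi(u))\le\frac12\gamma^{-2/L}$, so $\|\pi(u)-\beta^\circ\|\notin[r,2r]$.

Consider the open set
$$\{w:\ V(w)>\gamma,\ \ \|w\|>\rho_*,\ \ \|\pi(w)-\beta^\circ\|<r\}.$$
A balanced preimage of $\beta^\circ$ has normalized margin $(2R(\beta^\circ))^{-L/2}>\gamma$. By (5), the set contains all large positive multiples of that preimage.

For large $\rho_*$, Corollary 9(ii) shows that runs from this set are successful, keep $m(u_t)\ge\gamma$, and move $\pi$ by less than $r$ per step. So $\pi(w^{(t)})$ stays within distance $r$ of $\beta^\circ$. By Lemma 10 it converges to a KKT predictor, which must be $\beta^\circ$.

**Part (d).** A global minimizer exists by coercivity. Finiteness, and uniqueness for $L=2$, follow from Lemmas 5(ii) and 6.

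The upper bound on the support is the usual concavity argument for $\ell_p$ problems; see [6]. Write a local minimizer as $\beta=\sum_{k=1}^j\beta_k$, where the $\beta_k$ are its nonzero components on conjugate pairs. If $j>s$, some nonzero real combination $y=\sum_ka_k\beta_k$ is orthogonal to all support vectors. For small $|t|$, the point $\beta+ty$ is feasible, and
$$R(\beta+ty)=\sum_k(1+ta_k)^{2/L}R(\beta_k)$$
is concave in $t$. This contradicts strict minimality. So $j\le s$ and $\|\hat\beta\|_0\le2s$.

For the lower bound, let $w$ be a balanced preimage of $\beta$. Every vector in the range of $\mathcal P'(w)$ has Fourier support inside that of $\beta$. Hence $\operatorname{rank}\mathcal P'(w)\le\|\hat\beta\|_0$. The $s$ active gradients $\mathcal P'(w)^\top x_n$ are independent, so $s\le\|\hat\beta\|_0$. ∎

## C Bounded Width Networks: Proof of Theorem 2

### C.1 A lemma on polynomials

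The following argument adapts the one in [14].

**Lemma 12.** *Let $\ell$ be a linear functional on real univariate polynomials of degree at most $2k$. Let $\mathcal N$ be the kernel of the bilinear form $(A,B)\mapsto\ell(AB)$ on polynomials of degree at most $k$, and let $U_1,U_2\in\mathcal N$. Suppose that all $A_1,A_2$ of degree at most $k$ with $A_1U_1+A_2U_2=0$ satisfy*
$$\ell(A_1^2+A_2^2)\ge0,\quad\text{with equality only if }A_1,A_2\in\mathcal N .$$
*Then $\ell(A^2)\ge0$ for every $A$ of degree at most $k$.*

*Proof.* If $c_1U_1+c_2U_2=0$ for some nonzero $(c_1,c_2)$, take $A_i=c_iA$. So assume that $U_1,U_2$ are independent.

Regard the polynomials as binary forms, of degree $k$ or $2k$. Write $U_i=GS_i$, with $S_1,S_2$ coprime of degree $j\ge1$. Say that a form is *annihilated* if $\ell$ vanishes on all its multiples of degree $2k$.

On pairs of forms of degree $k$, the map $(B_1,B_2)\mapsto S_1B_1+S_2B_2$ has a kernel of dimension $k-j+1$. By counting dimensions, it is onto the forms of degree $k+j$. Hence, for any form $B$ of degree $k-j$,
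$$BS_1,\,BS_2\in\mathcal N\quad\Longrightarrow\quad B\text{ is annihilated}. \tag{13}$$
In particular $G$ is annihilated. Let $G_0$ be an annihilated real divisor of $G$ of least degree. If $G_0$ is constant, then $\ell=0$ and we are done.

Put $F=S_1^2+S_2^2$. The hypothesis, applied to $(BS_2,-BS_1)$, gives $\ell(B^2F)\ge0$ for every $B$ of degree $k-j$.

We claim that $F$ and $G_0$ are coprime. Suppose that they have a nonconstant common real factor $G_1$. If $B$ is any multiple of $G_0/G_1$ of degree $k-j$, then $G_0$ divides $B^2F$, so $\ell(B^2F)=0$. By the equality clause and (13), $B$ is annihilated. The multiples of these forms $B$ span the multiples of $G_0/G_1$. So $G_0/G_1$ is annihilated, contradicting minimality.

Change variables linearly so that $G_0(1,0)\ne0$, and set the second variable to one. Then $F$ is a unit in $\mathbb R[x]/(G_0)$. It is positive on the real line, since $S_1,S_2$ are coprime. By the Chinese remainder theorem and the Taylor series of the square root at each root of $G_0$, we have $F\equiv F_0^2$ for some unit $F_0$.

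Given $A$, choose $B$ of degree less than $\deg G_0\le k-j$ with $BF_0\equiv A$. Then $G_0$ divides $A^2-B^2F$, so $\ell(A^2)=\ell(B^2F)\ge0$. ∎

### C.2 Proof of Lemma 7

Let $w=(\phi_c,\psi_c)_c$ be second order stationary, and put $z=\sum_n\alpha_nx_n$. Define $Z:\mathbb R^K\to\mathbb R^D$ by $\widehat{Za}=\hat z\odot\hat a^*$, so that
$$\langle z,\mathcal P(w)\rangle=\sum_c\langle Z\phi_c,\psi_c\rangle .$$
The KKT equations are $\psi_c=Z\phi_c$ and $\phi_c=Z^\top\psi_c$. Thus $\Gamma=I-Z^\top Z$ satisfies $\Gamma\phi_c=0$, and
$$\langle a,\Gamma b\rangle=\sum_d\big(1-|\hat z[d]|^2\big)\operatorname{Re}\big(\hat a[d]\hat b[d]^*\big). \tag{14}$$

It suffices to show that $\Gamma\succeq0$. Indeed, in that case $Z$ has operator norm at most one, and every feasible $w'$ satisfies
$$\tfrac12\|w'\|^2\ge\langle z,\mathcal P(w')\rangle\ge\sum_n\alpha_n=\tfrac12\|w\|^2 .$$

**Reduction to polynomials.** Split $\mathbb R^K=Y_+\oplus Y_-$ into the vectors that are symmetric and antisymmetric under reversal. Put
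$$\tilde a(\vartheta)=\sum_{r=0}^{K-1}a[r]\,e^{-i(r-(K-1)/2)\vartheta}.$$
Then $\hat a[d]\hat b[d]^*=D^{-1}\tilde a(\vartheta_d)\tilde b(\vartheta_d)^*$, where $\vartheta_d=2\pi d/D$. The function $\tilde a$ is real for $a\in Y_+$ and purely imaginary for $a\in Y_-$. By (14), $\Gamma$ preserves both subspaces.

Let $Y$ be a nonzero one of these two subspaces, and put $k=\dim Y-1$. By the Chebyshev identities, the formula
$$\tilde a(\vartheta)=\omega(\vartheta)A(\cos\vartheta)$$
identifies $Y$ with the real polynomials $A$ of degree at most $k$. For $Y_+$, the weight $\omega$ is $1$ if $K$ is odd and $\cos(\vartheta/2)$ if $K$ is even. For $Y_-$, it is $i\sin\vartheta$ and $i\sin(\vartheta/2)$, respectively.

On $Y$, equation (14) becomes $\langle a,\Gamma b\rangle=\ell(AB)$, where
$$\ell(F)=D^{-1}\sum_d\big(1-|\hat z[d]|^2\big)\,|\omega(\vartheta_d)|^2\,F(\cos\vartheta_d).$$
Let $U_1,U_2$ correspond to the projections of $\phi_1,\phi_2$ onto $Y$. Since $\Gamma$ preserves $Y_\pm$ and $\Gamma\phi_c=0$, both lie in the kernel $\mathcal N$ of this bilinear form.

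**The second order condition.** Let $a_1,a_2\in Y$ correspond to polynomials with $A_1U_1+A_2U_2=0$. Let $\xi$ have components $(a_c,Za_c)$ in channels $c=1,2$, and zero in the other channels. Then
$$\widehat{\mathcal P'(w)\xi}\,[d]=2\hat z[d]\sum_{c=1}^2\operatorname{Re}\big(\hat a_c[d]\hat\phi_c[d]^*\big)=\frac{2\hat z[d]}{D}\,|\omega(\vartheta_d)|^2\,(A_1U_1+A_2U_2)(\cos\vartheta_d)=0 .$$
So $\xi\in T$. The vector $Q\xi$ has components $(\Gamma a_c,0)$, and hence
$$\ell(A_1^2+A_2^2)=\langle\xi,Q\xi\rangle\ge0 .$$
If equality holds, Lemma 5(iii) gives $\Gamma a_c=0$, so $A_1,A_2\in\mathcal N$.

By Lemma 12, $\Gamma\succeq0$ on $Y$. This holds for both subspaces, so $\Gamma\succeq0$. ∎

### C.3 Proof of Theorem 2

**Part (a).** Fix a regular, linearly separable dataset. The solutions of (2) are exactly the predictors of the global minimizers of (3). They form a convex set because $\mathcal R_K$ is a norm [9], and a finite set by Lemma 5(ii). So the solution is unique. Theorem 3 and Lemma 7 complete the proof.

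**Part (b).** Take $x_1=\frac12(1,1,1,1)$ and $x_2=\frac12(1,-1,1,-1)$. With $A=\hat\phi[0]$ and $B=\hat\phi[2]$, we have $f_1=A\hat\psi[0]$ and $f_2=B\hat\psi[2]$.

The constraint $\phi[3]=0$ gives $\operatorname{Im}\hat\phi[1]=-(A-B)/2$. Hence
$$\|\phi\|^2\ge A^2+B^2+\tfrac12(A-B)^2 .$$
If $AB<0$, then $\|\phi\|^2\ge\frac32(A^2+B^2)$, so $\|w\|^2\ge\sqrt6\,(|f_1|+|f_2|)$. The normalized margin is then at most $1/(2\sqrt6)<0.21$.

The point $\phi=\psi=(1,0,1,0)$ has normalized margin $1/4$. The point $w^\circ$ given by $\phi=\psi=(0,1,0,0)$ has $AB<0$ and normalized margin $1/8$.

Now take any dataset close enough to this one that each $f_n$ changes by less than $0.01$ on the unit sphere. On the sphere, $m\ge0.1$ implies $|A|,|B|\ge0.09$.

Apply Corollary 9(ii) with $\gamma=0.1$ and $\theta=0.05$. Runs started near a large multiple of $w^\circ$ are successful, keep $m(u_t)\ge0.1$, and therefore never change the signs of $A$ and $B$. Their limiting margin is below $0.22$, whereas the optimum exceeds $0.24$. ∎

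## D Background Results

**Theorem 13 ($C^1$ cell decomposition; [4, Chapter 7]).** *Every semialgebraic subset of $\mathbb R^n$ is a finite disjoint union of semialgebraic $C^1$ cells. Cells in $\mathbb R$ are points and open intervals. A cell in $\mathbb R^{j+1}$ is either the graph of a $C^1$ function over a cell in $\mathbb R^j$, or the open band between two such graphs, with $\pm\infty$ allowed.*

In particular, the projection of a cell onto its first $j$ coordinates is a submersion onto a cell, and cells that are not open are null.

**Theorem 14 (Kurdyka's inequality; [12, Theorem 1]).** *Let $F$ be a positive differentiable function on a bounded open set, definable in the real field with exponentiation. Then there are $r>0$ and a positive, nonincreasing, integrable function $\chi$ on $(0,r)$ such that $\chi(F)\|\nabla F\|\ge1$ wherever $F<r$.*

This structure is o-minimal by [18]. Kurdyka's statement provides a positive, increasing, definable $C^1$ function $\Psi$ with $\|\nabla(\Psi\circ F)\|\ge c$ where $F$ is small. Near zero, $\Psi'$ is integrable and, by o-minimality, monotone. If it is nonincreasing there, take $\chi=\Psi'/c$. Otherwise it is bounded there, and a constant $\chi$ suffices.
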